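# Optimal Predefined Schedules for Generalized Lipschitz Convex Optimization Need Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask what it costs to fix all coefficients of a first-order method in advance when the subgradient norm is bounded by a function of the objective gap. Kovalev and Malinovsky (2026) showed that gradient descent with a warm-up schedule matches a lower bound of order $\kappa^2$ up to logarithmic factors. One of these factors, the logarithm of the initial gap, can itself be of order $\kappa$. We prove that no schedule avoids it, so that scheduled gradient descent needs $\Omega(\kappa^3)$ iterations in the worst case. We then show that the heavy-ball method with a predefined schedule needs only $\mathcal O(\kappa^2\ln\kappa)$ iterations. Momentum therefore gives a polynomial speed-up without any smoothness. Finally, for every admissible gradient bound, our method is optimal up to a universal constant among predefined methods with non-negative coefficients and bounded iterates.

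## 1 Introduction

We study the problem $\min_{x\in\mathbb R^d}f(x)$, where $f$ is convex, possibly non-smooth, and attains its minimum $f^*$ at a point $x^*$. A method starts at $x_0=0$ and has access to a fixed selection $\nabla f(x)\in\partial f(x)$, which we call the gradient.

### 1.1 Generalized Lipschitz Functions

We work in the setting of Grimmer (2019) and Kovalev and Malinovsky (2026).

**Assumption 1.** For all $x\in\mathbb R^d$, we have $\|\nabla f(x)\|\le G(f(x)-f^*)$. Here $G(s)=\ell(s^2)$, and the function $\ell^2$ is positive, non-decreasing, continuous and concave.

Let $\mathcal F(R,\Delta)$ be the class of all pairs $(f,\nabla f)$, in all dimensions, that satisfy Assumption 1, $\|x^*\|\le R$ and $f(0)-f^*\le\Delta$. We define
$$
\Phi(s)=\int_0^s\frac{dt}{G(t)},\qquad \kappa(s)=\frac{RG(s)}{s},\qquad \omega(s)=\frac{G(s)}{\Phi(s)},
$$
and write $\kappa=\kappa(\epsilon)$, where $\epsilon$ is the target accuracy. The properties of $\ell^2$ give, for all $\lambda\ge1$,
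$$
G(\lambda s)\le\lambda G(s),\qquad \Phi(\lambda s)\le\lambda\Phi(s),\qquad s/G(s)\le\Phi(s).\tag{1}
$$
We use two results of Kovalev and Malinovsky (2026, Lemmas 1–3).

**Fact 1.** Under Assumption 1, the function $x\mapsto\Phi(f(x)-f^*)$ is $1$-Lipschitz.

**Fact 2.** For all $r>0$ and $d\in\mathbb N$, there is a convex instance satisfying Assumption 1 with $\|x^*\|\le r\sqrt d$ and $f(0)-f^*=\Phi^{-1}(r)$, on which every method with $x_k\in\operatorname{span}\{\nabla f(x_j):j<k\}$ has $f(x_k)-f^*\ge\Phi^{-1}(r)$ for all $k<d$.

By Fact 1, the initial gap never exceeds $\Phi^{-1}(R)$, so we always assume $\Phi(\Delta)\le R$. Fact 2 gives the lower bound $\Omega(R^2/\Phi^2(\epsilon))$. The best iterate of normalized gradient descent attains this bound (Nesterov, 2004; Grimmer, 2019), but its stepsizes depend on the observed gradients.

Kovalev and Malinovsky (2026, Corollary 1 and its proof) showed that a stepsize schedule fixed in advance achieves the complexity
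$$
\mathcal O\big(I\ln(2+I)\big),\qquad\text{where}\quad I=\int_\epsilon^{3\Delta}\kappa^2(s)\,d\ln s.\tag{2}
$$
Their main example of warm-up is an affine function $\ell^2$, that is,
$$
G(s)=\sqrt{M_0^2+M_1^2s^2}.\tag{3}
$$
In this case, take $\epsilon=M_0/M_1$. Then $\kappa=\sqrt2RM_1$, and $\Delta/\epsilon$ can be as large as $\sinh(RM_1)$. Hence $I$ can be of order $\kappa^3$, while the lower bound is of order $\kappa^2$. This leads to our question: *is the extra factor the price of fixing the coefficients in advance, or the price of having no momentum?*

### 1.2 Summary of Contributions

The answer is governed by the quantity
$$
J=\int_\epsilon^\Delta\kappa^2(s)\,d\ln\Phi(s)=R^2\int_\epsilon^\Delta\frac{\omega(s)}{s^2}\,ds,\tag{4}
$$
in which $\ln\Phi(s)$ takes the place of $\ln s$ in eq. (2). Our contributions are as follows.

**(i)** In Section 2, we prove that, under eq. (3), gradient descent with any predefined positive stepsizes needs $\Omega((RM_1)^2\ln(\Delta/\epsilon))$ iterations, with or without projection.

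**(ii)** In Section 3, we prove that, for every $G$, any predefined method with non-negative coefficients and bounded iterates needs $\Omega(J)$ iterations.

**(iii)** In Section 4, we give a predefined heavy-ball schedule that belongs to this class and needs $\mathcal O(J)$ iterations for every $G$.

The table shows the resulting complexities under eq. (3), with $\epsilon=M_0/M_1$ and with $\kappa$ and $\Delta/\epsilon$ sufficiently large.

| Method | Given $\Delta$ | Largest $\Delta$ |
|---|---|---|
| Adaptive methods (known) | $\Theta(\kappa^2)$ | $\Theta(\kappa^2)$ |
| Gradient descent, known schedule | $\mathcal O(\kappa^2\ln\frac\Delta\epsilon\ln\kappa)$ | $\mathcal O(\kappa^3\ln\kappa)$ |
| Gradient descent, any schedule (Theorem 1) | $\Omega(\kappa^2\ln\frac\Delta\epsilon)$ | $\Omega(\kappa^3)$ |
| Scheduled momentum (Theorems 2 and 3) | $\Theta(\kappa^2\ln\ln\frac\Delta\epsilon)$ | $\Theta(\kappa^2\ln\kappa)$ |

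**Notation.** Norms are Euclidean, and $Q_R=\{x:\|x\|\le R\}$. The symbols $c$, $C$, $\mathcal O$, $\Omega$ and $\Theta$ involve only positive universal constants. In particular, they hide no logarithms.

## 2 Lower Complexity Bounds for Gradient Descent

In this section, we consider the iterations
$$
x_0=0,\qquad x_{k+1}=\operatorname{proj}_{Q_R}\big(x_k-\eta_k\nabla f(x_k)\big),\qquad k=0,\dots,K-1.\tag{5}
$$
The stepsizes $\eta_k>0$ may depend on $G,R,\Delta,\epsilon$ and $K$, but not on $f$. We impose no monotonicity and no upper bound on them, so long steps, cycles and repeated warm-ups are all covered.

The hard instance of Kovalev and Malinovsky (2026) composes $\Phi^{-1}$ with a piecewise linear function. We need a variant whose slope is capped at a chosen value. Given a *level* $F>0$, an *anchor* $y$ and a *slope* $g\ne0$, we define the *height* $\tau$ and the *ramp* $\psi$ by
$$
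\tau(x)=\frac{\langle g,x-y\rangle}{\|g\|},\qquad
\psi(x)=\Phi_g^{-1}\big(\max\{0,\Phi_g(F)+\tau(x)\}\big),\qquad
\Phi_g(s)=\int_0^s\frac{dt}{\min\{\|g\|,G(t)\}}.
$$

**Lemma 1.** *Ramps have the following properties.*

1. *If $\tau(x)\ge0$, then $\psi(x)\ge F$. If $\tau(x)\le0$, then $\psi(x)\le F$. If $\tau(x)\le-\Phi(F)-F/\|g\|$, then $\psi(x)=0$.*
2. *If $\tau(x)\ge0$ and $\|g\|\le G(F)$, then $\psi(x)=F+\langle g,x-y\rangle$ and $\nabla\psi(x)=g$.*
3. *If $G(s)\ge s$ for all $s$, $\tau(x)\ge0$ and $\|g\|\le Fe^{\tau(x)}$, then $\nabla\psi(x)=g$.*
4. *A maximum of finitely many ramps that vanish at a common point is convex, has minimum $0$, and satisfies Assumption 1 for every selection of subgradients.*

The lower bound rests on a simple mechanism. A schedule that lowers the gap quickly must contain long steps. A steep gradient placed at a long step throws the iterate onto a higher ramp, where the gradient can be steeper still. After enough such bounces, all progress is lost.

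To make this precise, we assume $G(s)\ge s$ and set $\rho=R/4$. A *block* is a run of consecutive steps, and its *mass* is the sum of their stepsizes. A block is *sharp* if its last stepsize is at least $20$ times the sum of the others. An *episode* is a run of consecutive steps of one of the following types.

- A **drift** has level $F=2\epsilon$ and is a possibly empty block of mass at most $\rho^2/(20F)$.
- A **jump** is a sharp block of mass $\sigma$ whose level $F=\rho^2/(5\sigma)$ is at most $\Delta/6$.
- An **escalation** has a level $F\in[2\epsilon,\Delta/6]$ and a depth $m\ge1$, and the numbers $P_r=2^{r-m+1}\rho$ satisfy $P_1\ge300$. It consists of a possibly empty block of mass at most $\rho^2/(20F)$, then a single step $\sigma_0$, and then $m$ sharp blocks of masses $\sigma_1,\dots,\sigma_m$, where
$$
2P_1\le F\sigma_0\le\rho P_1/10,\qquad e^{-P_r/7}\le F\sigma_r\le\rho P_r/10\quad(1\le r\le m).\tag{6}
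$$

We call a schedule *decomposable* if it splits into a sequence of jumps and escalations, possibly empty, followed by one drift. Lemma 2 shows that decomposable schedules fail, and Lemma 3 shows that all other schedules are long. In both lemmas, we assume $G(s)\ge s$, $\rho\ge10^7$, $\Phi(\Delta)\le\rho/10$ and $\Delta\ge10^4\epsilon$.

**Lemma 2.** *For every decomposable schedule, there is an instance in $\mathcal F(R,\Delta)$ on which the projection in eq. (5) never acts and $f(x_K)-f^*\ge2\epsilon$. If all episodes have level at least $2\epsilon$, the instance can be chosen so that $f-f^*\ge2\epsilon$ on $\operatorname{span}\{\nabla f(x_0),\dots,\nabla f(x_K)\}$.*

**Lemma 3.** *Every schedule that is not decomposable has length $K\ge c\rho^2\big[\ln\frac{\Delta}{10^4\epsilon}-16\big]$.*

Together, these lemmas give our first main result.

**Theorem 1.** *Let $G(s)\ge M_1s$ for all $s$, and let $RM_1\ge C$, $\Delta\ge C\epsilon$ and $\Phi(\Delta)\le R/40$. Suppose that*
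$$
K<c\,(RM_1)^2\ln(\Delta/\epsilon).
$$
*Then, for all $\eta_0,\dots,\eta_{K-1}>0$, there is an instance in $\mathcal F(R,\Delta)$ on which eq. (5), with or without projection, gives $f(x_K)-f^*\ge2\epsilon$. If also $\eta_k\le R^2/(200\epsilon)$ for all $k$, then the instance can be chosen so that this inequality holds at every point in the span of the observed gradients.*

**Corollary 1.** *Under eq. (3), let $\epsilon=M_0/M_1$ and $C\le\Delta/\epsilon\le\sinh(RM_1)$. Then every schedule needs $\Omega(\kappa^2\ln(\Delta/\epsilon))$ iterations. For the largest $\Delta$, this is $\Omega(\kappa^3)$.*

We add two comments. First, in this setting the schedule behind eq. (2) is within a factor $\mathcal O(\ln\kappa)$ of the best one, so the loss is due to gradient descent itself. By the last claim of Theorem 1, averaging or choosing the best iterate does not help under the stated cap on the stepsizes. The cap is mild, since a stepsize above it moves every point of $Q_R$ with gap above $\epsilon$ by at least $R/400$ before projection.

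Second, the lower bound of Kovalev (2026) for non-adaptive gradient steps concerns constant stepsizes. Lower bounds for arbitrary schedules were recently proved for smooth functions (Ma and Chen, 2026; Jeong and Hong, 2026), also by tailoring the instance to the schedule. For Lipschitz functions, there is no such obstruction, because a scheduled subgradient method is exactly optimal (Zamani and Glineur, 2025; see also Zoll and Grimmer, 2026).

## 3 Lower Complexity Bounds for Methods with Momentum

We now allow each iterate to combine all past gradients.

**Assumption 2.** The method has the form
$$
x_k=-\sum_{j<k}h_{kj}\nabla f(x_j),\qquad k=0,\dots,K,
$$
where the coefficients $h_{kj}\ge0$ do not depend on $f$. Moreover, for some $B\ge1$, we have $\|x_k\|\le BR$ for all $k\le K$ and all instances in $\mathcal F(R,\Delta)$.

The usual forms of heavy-ball momentum, Nesterov momentum, dual averaging and weight decay all have non-negative coefficients. The bound on the iterates plays the role of the projection in eq. (5).

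Let $H_k=\sum_jh_{kj}$ and $\bar s=\min\{\Delta/2,\Phi^{-1}(R/8)\}$. For $0<s\le\bar s$, we define
$$
T(s)=\big\{j\le K:\ \max\nolimits_{i\le j}H_i\le R^2/(32s)\big\},
$$
and we set $T(s)=\emptyset$ for $s>\bar s$. An adversary can keep the gap above $s$ at all times in $T(s)$. Lemma 4 limits the weight that these times can receive.

**Lemma 4.** *Let Assumption 2 hold, and let the rows of $(h_{kj})$, padded with zeros, be distinct. Let $s\le\bar s$. Then, for all $k\le K$ and all $W\subset T(s)$,*
$$
\sum_{j\in T(s)}h_{kj}\le\frac{BR^2}{4s},\qquad
\sum_{j\in W}h_{kj}\le\frac{4B|W|}{\omega(s)}+\frac{2BR^2}{G(s)\Phi(s)}.\tag{7}
$$
*Moreover, if $K\in T(s)$, then $f(x_K)-f^*\ge s$ on some instance in $\mathcal F(R,\Delta)$.*

**Theorem 2.** *Let $\Delta\ge4\epsilon$ and $\Phi(\epsilon)\le R/16$. If a method satisfies Assumption 2 and guarantees $f(x_K)-f^*\le\epsilon$ on $\mathcal F(R,\Delta)$, then $K=\Omega(J/B^2)$.*

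Under eq. (3), the ratio of $J$ to the adaptive complexity is unbounded. Hence Theorem 2 separates this class of methods from adaptive ones, which Fact 2 cannot do. The proof uses both parts of Assumption 2. We do not know whether negative coefficients or far-away queries can improve on $J$.

## 4 Optimal Algorithm with a Predefined Schedule

In this section, we match Theorem 2. The starting point is that the gradient at a point with a large gap separates that point from a whole ball around $x^*$.

**Lemma 5.** *Let Assumption 1 hold, and let $s=f(x)-f^*$. Then, for all $t\ge s$ with $t>0$,*
$$
\langle\nabla f(x),x-x^*\rangle\ge s-\frac t2+\frac{\|\nabla f(x)\|^2}{2\omega(t)}.
$$

At gap $s$, this inequality permits a stepsize of order $\Phi(s)/G(s)$. The schedule behind eq. (2) uses at most $s/G^2(s)$, which under eq. (3) can be smaller by a factor of order $\kappa$. Gradient descent cannot take the larger step, because one such step may multiply the gap by an exponential factor. We therefore give the large step to an auxiliary sequence $z_k$ and let the query point follow it slowly. Below, $\bar\omega(s)=\max_{t\in[\epsilon/2,s]}\omega(t)$.

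**Algorithm 1** (Scheduled heavy-ball method)

1. **input:** $G$, $R$, $\Delta$, $\epsilon$
2. $x_{-1}=z_0=0$, $\;A_0=R^2/\Delta$
3. **for** $k=0,1,\dots$ **do**
4. &emsp; $F_k=3R^2/A_k$, $\;a_k=1/(10\,\bar\omega(2F_k))$, $\;A_{k+1}=A_k+a_k/2$
5. &emsp; $x_k=(A_kx_{k-1}+a_kz_k)/(A_k+a_k)$
6. &emsp; $z_{k+1}=z_k-a_k\nabla f(x_k)$
7. &emsp; **if** $A_{k+1}\ge3R^2/\epsilon$, set $K=k$ and **output** $x_K$

The coefficients and the stopping time do not depend on $f$. Eliminating $z_k$ gives the heavy-ball iterations of Polyak (1964):
$$
x_{k+1}=x_k-\frac{a_ka_{k+1}}{A_{k+1}+a_{k+1}}\nabla f(x_k)+\beta_k(x_k-x_{k-1}),\qquad
\beta_k=\frac{a_{k+1}A_k}{a_k(A_{k+1}+a_{k+1})}.
$$
By eq. (1), we have $a_{k+1}/a_k\le A_{k+1}/A_k$, so $0<\beta_k<1$.

**Theorem 3.** *Let $\Delta\ge2\epsilon$. On every instance in $\mathcal F(R,\Delta)$, Algorithm 1 gives $f(x_K)-f^*\le\epsilon$ with $K=\mathcal O(J)$. It satisfies Assumption 2 with $B=4$.*

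**Corollary 2.** *For every $G$, Algorithm 1 stops after*
$$
K=\mathcal O\Big(\kappa^2\ln\frac{\Phi(\Delta)}{\Phi(\epsilon)}\Big)=\mathcal O(\kappa^2\ln\kappa)
$$
*iterations. If $G(s)/s^\nu$ is non-increasing for some $\nu<1$, then $K=\mathcal O\big((1-\nu)^{-2}R^2/\Phi^2(\epsilon)\big)$.*

The first bound holds however large the initial gap is. The second shows that, for sublinear power growth of $G$, a predefined schedule matches adaptive methods with no logarithmic loss.

The averaging form of momentum and the potential function in our proof are standard (Nesterov and Shikhman, 2015; Ghadimi et al., 2015; Sebbouh et al., 2021). The ball argument behind Lemma 5 comes from the analysis of the normalized subgradient method (Nesterov, 2004). Kovalev (2026) used slowly moving query points to stabilize the objective gap, in an adaptive method.

The closest result is that of Goujaud et al. (2022). They proved a quadratic counterpart of Lemma 5 and showed that the heavy-ball method is optimal for convex functions with a quadratic upper bound. On that class, however, averaged gradient descent is optimal too. Their extension to other growth bounds requires $f^*$ and does not cover superquadratic growth. In contrast, Theorems 1 and 3 give a polynomial separation that survives averaging, and Algorithm 1 uses neither function values nor gradient norms.

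## References

Ghadimi, E., Feyzmahdavian, H. R., and Johansson, M. (2015). Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 310–315.

Goujaud, B., Taylor, A., and Dieuleveut, A. (2022). Optimal first-order methods for convex functions with a quadratic upper bound. arXiv:2205.15033.

Grimmer, B. (2019). Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. *SIAM Journal on Optimization*, 29(2).

Jeong, Y. and Hong, Y. (2026). Silver rate is sharp for gradient descent. arXiv:2611.30100.

Kovalev, D. (2026). Stochastic non-smooth convex optimization with unbounded gradients. arXiv:2605.15522.

Kovalev, D. and Malinovsky, G. (2026). Near-optimal methods for generalized Lipschitz convex optimization. arXiv:2611.20318.

Ma, J. and Chen, Y. (2026). A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

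Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Nesterov, Y. and Shikhman, V. (2015). Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165.

Polyak, B. T. (1964). Some methods of speeding up the convergence of iteration methods. *USSR Computational Mathematics and Mathematical Physics*, 4(5).

Sebbouh, O., Gower, R. M., and Defazio, A. (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *Conference on Learning Theory*.

Zamani, M. and Glineur, F. (2025). Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*, 35(3).

Zoll, A. and Grimmer, B. (2026). A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240.

## A Proofs

### A.1 Proof of Lemma 1

The derivative of $\Phi_g^{-1}$ is $\min\{\|g\|,G(\Phi_g^{-1})\}$, which is positive and non-decreasing. Hence $\psi$ is convex, and its subgradients at $x$ have norm at most $G(\psi(x))$. Where $\psi(x)>0$, the ramp is differentiable and
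$$
\nabla\psi(x)=\min\{\|g\|,G(\psi(x))\}\,g/\|g\|.
$$
This gives claim 2. Claim 1 follows from monotonicity and the inequality $\Phi_g(F)\le\Phi(F)+F/\|g\|$. Claim 4 holds because a subgradient of a finite maximum is a convex combination of subgradients of the active terms.

For claim 3, suppose that $G(\psi(x))<\|g\|$. Then
$$
\tau(x)=\int_F^{\psi(x)}\frac{dt}{G(t)}\le\ln\frac{\psi(x)}F.
$$
Thus $G(\psi(x))\ge\psi(x)\ge Fe^{\tau(x)}\ge\|g\|$, which is a contradiction. ∎

### A.2 Proof of Lemma 2

We place the minimizer at the origin and translate the instance at the end. Each episode receives its own orthonormal vectors $u,v,e_1,e_2,\dots$, orthogonal to those of all other episodes. It starts at $p=\rho(u+v)$. A jump or an escalation ends at the starting point $p'$ of the next episode.

We prescribe a polygonal path with one segment per non-empty block, counting the single step of an escalation as a block. If a block of mass $\sigma$ leads from $b$ to $b'$, all its steps use the gradient $g=(b-b')/\sigma$. The *queries* of a block are the points from which its steps are taken, and we count $x_K$ as a query of the final drift. In a sharp block, the queries have the form
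$$
(1-\theta)b+\theta b',\qquad 0\le\theta\le1/21.
$$

Each block with a query receives a ramp with slope $g$ and with the level $F$ of its episode. We will verify three properties of each ramp.

- **(P1)** At its own queries, $\tau\ge0$ and $\|g\|\le Fe^\tau$.
- **(P2)** At the other queries of the same episode, $\tau\le0$.
- **(P3)** At the origin and at the queries of other episodes, $\tau\le-\rho/5$. Moreover, $\|g\|\ge10F/\rho$.

Two features of the paths below are used in (P3). The projection of a query onto the subspace of another episode equals $\theta p$ with $0\le\theta\le1/21$, where $p$ is the starting point of that other episode. In addition, every query has a non-negative inner product with every starting point.

**Drifts.** For a drift, and for the first block of an escalation, we take $g=(10F/\rho)u$. The block ends at
$$
a=\rho'u+\rho v,\qquad\rho'\in[\rho/2,\rho],
$$
and we use $a$ as the anchor. Since $\|g\|\le F$, (P1) holds. All later queries of the episode have $u$-coordinate at most $\rho'$, which gives (P2). At the points in (P3), we have $\tau\le\rho/21-\rho/2$.

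**Jumps.** We take $g=(p-p')/\sigma$ and the anchor $p/2$. Then $\|g\|=2\rho/\sigma=10F/\rho\le F$ and
$$
\tau(x)=\frac{\langle p-p',x\rangle-\rho^2}{2\rho}.
$$
At its own queries, $\tau=(1-4\theta)\rho/2\in[0,\rho/2]$. At the points in (P3), $\tau\le(2/21-1)\rho/2$. Property (P2) is vacuous.

**Escalations.** After reaching $a$, the path visits
$$
y_0=a,\qquad y_r=a+P_r(e_r-v/2)\quad(1\le r\le m),\qquad y_{m+1}=p'.
$$
Since $P_m=2\rho$, we have $y_m=\rho'u+2\rho e_m$. Block $r$ uses the gradient $g_r=w_r/\sigma_r$, where $w_r=y_r-y_{r+1}$. Explicitly,
$$
w_0=P_1(v/2-e_1),\qquad w_r=P_r(e_r-2e_{r+1}+v/2)\quad(1\le r<m),\qquad w_m=\rho'u+2\rho e_m-p'.
$$
We have $P_1\le\|w_0\|\le2P_1$, and $P_r\le\|w_r\|\le3P_r$ for $r\ge1$. Using eq. (6) and the inequality $3P\le e^{P/42}$ for $P\ge300$, we obtain
$$
10F/\rho\le\|g_0\|\le F,\qquad10F/\rho\le\|g_r\|\le Fe^{P_r/6}\quad(r\ge1).
$$

For $r<m$, we use the anchor $a$. Block $0$ has the single query $a$, so (P1) holds for it. For $1\le r<m$ and $1\le q\le m$, we have
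$$
\langle w_r,y_q-a\rangle=P_rP_q\big(\mathbf 1_{q=r}-2\cdot\mathbf 1_{q=r+1}-\tfrac14\big),\qquad\|w_r\|^2=\tfrac{21}4P_r^2.
$$
At a query $x$ of block $r$, this gives
$$
\langle w_r,x-a\rangle=P_r^2\big(\tfrac34-\tfrac{21}4\theta\big)\ge P_r^2/2.
$$
Hence $\tau\ge P_r/6$, and (P1) holds.

To check (P2) for $0\le r<m$, note that $\langle w_r,x-a\rangle=0$ on the drift segment, and that $\langle w_r,y_q-a\rangle\le0$ for every $q\ne r$, including $q=m+1$. This covers all blocks except block $r-1$. For $r=1$, that block has the single query $a$. For $r\ge2$, its queries satisfy
$$
\langle w_r,x-a\rangle=P_r^2\big(-\tfrac18(1-\theta)+\tfrac34\theta\big)\le0.
$$
At the points in (P3), we have
$$
-\tau\ge\frac{(1-\theta)\rho\langle w_r,v\rangle}{\|w_r\|}\ge\frac{20}{21}\cdot\frac{\rho}{\sqrt{21}}\ge\frac\rho5.
$$

For $r=m$, we use the anchor $\rho e_m$, so that
$$
\tau(x)=\frac{\langle w_m,x\rangle-2\rho^2}{\|w_m\|},\qquad\|w_m\|\le\sqrt7\rho.
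$$
At its own queries, $\langle w_m,x\rangle\ge(4-6\theta)\rho^2\ge3\rho^2$, so $\tau\ge\rho/3=P_m/6$. At the other queries of the episode, $\langle w_m,x\rangle\le(1+4/21)\rho^2$. At the points in (P3), $\langle w_m,x\rangle\le\rho^2/21$. These bounds give (P1), (P2) and (P3), respectively.

**The instance.** Let $f$ be the maximum of all ramps. By (P3), we have $\Phi(F)+F/\|g\|\le\rho/5$ for each ramp. By Lemma 1, each ramp therefore vanishes at the origin and at the queries of other episodes. Thus $f$ satisfies Assumption 1 with $f^*=0$.

By (P1), (P2) and Lemma 1, the ramp of a query attains the maximum at that query, has value at least $F$ there, and has gradient $g$. The queries are pairwise distinct, so we may select these gradients. Gradient descent then follows the prescribed path, and $f(x_K)\ge2\epsilon$. By claim 2 of Lemma 1, the initial value is at most $6F\le\Delta$, where $F$ is the level of the first episode.

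The path lies within distance $\sqrt5\rho$ of the origin and starts at distance $\sqrt2\rho$ from it. Hence it stays within distance $4\rho=R$ of its starting point. After we translate the starting point to $0$, the projection never acts.

Finally, suppose that all levels are at least $2\epsilon$. Before translating, we take a new unit vector $e_*$ orthogonal to everything above and shift the path by $\rho e_*$. We add the ramp with level $2\epsilon$, anchor $\rho e_*$ and slope $(20\epsilon/\rho)e_*$. This ramp vanishes at the origin. It equals $2\epsilon$ on the starting point plus the span of the prescribed gradients, so these gradients remain valid. The initial distance becomes $\sqrt3\rho\le R$, and the last claim follows. ∎

### A.3 Proof of Lemma 3

Take the longest prefix of the schedule that splits into jumps and escalations. It may be empty. Discard it and renumber the remaining steps from $0$. By maximality,
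$$
\text{no jump and no escalation starts at step }0.\tag{8}
$$
The remaining steps do not form a drift, so their mass exceeds $\rho^2/(40\epsilon)$. Define
$$
S_0=\frac{\rho^2}\Delta,\qquad S_{j+1}=S_j+\eta_j,\qquad F_j=\frac{\rho^2}{210\,S_{j+1}},\qquad\mu_j=F_j\eta_j.
$$
Let $n$ be the first index with $S_n>\rho^2/(10^4\epsilon)$. From now on, we consider only the steps $j<n$, and we write $\Sigma=\sum_{j<n}\mu_j$.

**Lower bound on $\Sigma$.** If $\eta_j\ge20S_j$, then the steps $0,\dots,j$ form a jump, which contradicts eq. (8). Hence $\eta_j<20S_j$ for all $j$. This implies $F_j\in[2\epsilon,\Delta/6]$ and $\ln(S_{j+1}/S_j)\le4\eta_j/S_{j+1}$. Therefore,
$$
\Sigma\ge\frac{\rho^2}{840}\ln\frac{\Delta}{10^4\epsilon}.\tag{9}
$$
The levels $F_j$ decrease, and $\mu_j\le\rho^2/210$. Also, the steps $0,\dots,j-1$ can always serve as the first block of an escalation of level $F_j$.

We call a step *long* if $1200\le\mu_j<4\rho$, *giant* if $\mu_j\ge4\rho$, and *heavy* if it is long or giant.

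**Giant steps.** Let $j<j'$ be consecutive giant steps, and let $Z=\sum_{j<i<j'}\eta_i$. Suppose that $\eta_{j'}>40Z$. Then the block $(j,j']$ is sharp. Since $\eta_{j'}<20(S_{j+1}+Z)$, its mass $\sigma_1$ is less than $41S_{j+1}$. Hence
$$
1\le\mu_{j'}\le F_j\sigma_1\le\rho^2/5.
$$
We obtain an escalation of level $F_j$ and depth $1$ with $\sigma_0=\eta_j$, which contradicts eq. (8).

Thus $\eta_{j'}\le40Z$, and so $\mu_{j'}\le40\sum_{j<i<j'}\mu_i$. Let $\Sigma'$ be the sum of $\mu_j$ over the steps that are not giant. Bounding the first giant step separately, we get
$$
\Sigma\le\rho^2/210+41\Sigma'.\tag{10}
$$

**Long steps.** Fix a long step $j$, and choose the depth $m$ so that $2P_1\le\mu_j<4P_1$. Then $P_1>300$, and $\sigma_0=\eta_j$ satisfies eq. (6) with $F=F_j$. We try to complete an escalation greedily, starting from $i_0=j$.

Suppose that $i_{r-1}$ has been chosen and that the interval $(i_{r-1},i_{r-1}+P_r/22]$ contains a heavy step. Let $i'$ be the first one, and let $\delta=e^{-P_r/7}$. We claim that some $i\in(i_{r-1},i']$ satisfies $F_j\eta_i\ge\delta$ and makes the block $(i_{r-1},i]$ sharp.

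If not, the sums $Z_i=F_j\sum_{i_{r-1}<k\le i}\eta_k$ satisfy $Z_i+\delta\le21(Z_{i-1}+\delta)$ for all these $i$. This gives
$$
1\le\mu_{i'}\le Z_{i'}\le21^{P_r/22}e^{-P_r/7}<1,
$$
which is impossible. We let $i_r$ be the first such $i$ and let $\sigma_r$ be the mass of the block $(i_{r-1},i_r]$. In this block, only the last step can be heavy.

By eq. (8), the construction fails at some first stage $r\le m$. There are two ways in which it can fail.

*Case (a): the interval $(i_{r-1},i_{r-1}+P_r/22]$ contains no heavy step.* Let $j^*$ be the last heavy step with $j^*\le i_{r-1}$. Let $d(j^*)$ be the distance from $j^*$ to the next heavy step, and set $d(j^*)=\rho$ if there is none. In both situations, $P_r\le22\,d(j^*)$. The number $q$ of heavy steps in $(j,j^*]$ is at most $r-1$, so
$$
\mu_j<4P_1\le4\cdot2^{-q}P_r\le88\cdot2^{-q}d(j^*).
$$
The pair $(j^*,q)$ determines $j$. Hence the sum of $\mu_j$ over all long steps in this case is at most $176\sum_{j^*}d(j^*)\le176(K+\rho)$.

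*Case (b): $F_j\sigma_r>\rho P_r/10$.* The blocks $1,\dots,r-1$ satisfy eq. (6), so
$$
F_jS_{i_r+1}\le\frac{\rho^2}{210}+\frac{\rho^2}5+F_j\sigma_r.
$$
It follows that
$$
\mu_{i_r}\overset{(a)}{\ge}\frac{\rho^2}{210}\cdot\frac{20}{21}\cdot\frac{F_j\sigma_r}{43\rho^2/210+F_j\sigma_r}\overset{(b)}{\ge}\frac{\rho P_r}{900},
$$
where (a) uses the sharpness of the block, and (b) uses the monotonicity of the fraction in $F_j\sigma_r$ together with $P_r\le2\rho$. The number $q$ of heavy steps in $(j,i_r)$ is at most $r-1$, so
$$
\mu_j<4\cdot2^{-q}P_r\le3600\cdot2^{-q}\mu_{i_r}/\rho.
$$
The pair $(i_r,q)$ determines $j$. Hence the sum of $\mu_j$ over all long steps in this case is at most $7200\,\Sigma/\rho$.

**Conclusion.** Adding the steps that are not heavy, we obtain
$$
\Sigma'\le1200K+176(K+\rho)+7200\,\Sigma/\rho.
$$
Since $\rho\ge10^7$, eq. (10) gives $\Sigma/2\le\rho^2/105+6\cdot10^4K$. Combining this with eq. (9) proves the lemma. ∎

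### A.4 Proof of Theorem 1 and Corollary 1

The change of variables $x\mapsto M_1x$ replaces $(G,R,\Phi,\eta_k)$ with $(G/M_1,M_1R,M_1\Phi,M_1^2\eta_k)$. We may therefore assume $M_1=1$. For suitable $c$ and $C$, Lemma 3 shows that the schedule is decomposable, and Lemma 2 gives the first claim.

If $\eta_k\le R^2/(200\epsilon)$ for all $k$, then every sharp block has mass at most
$$
\frac{21}{20}\cdot\frac{16\rho^2}{200\epsilon}\le\frac{\rho^2}{10\epsilon}.
$$
Hence every jump has level at least $2\epsilon$, and Lemma 2 gives the second claim.

For the corollary, eq. (3) gives $\Phi(s)=\operatorname{arsinh}(s/\epsilon)/M_1$. We apply the theorem to the subclass with initial gap $\Delta'=\min\{\Delta,\epsilon\sinh(RM_1/40)\}$. For large $C$, the assumptions of the corollary make $RM_1$ large, and $\ln(\Delta'/\epsilon)\ge\frac1{80}\ln(\Delta/\epsilon)$. ∎

### A.5 Proof of Lemma 4

Let $n=\lfloor R^2/(2\Phi^2(s))\rfloor$, and fix a set $U\subset T(s)$ with $|U|\le n$. Take orthonormal vectors $e$ and $e_j$ for $j\in T(s)$. Define
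$$
\gamma=\frac{4s}R,\qquad g_j=\gamma e+\gamma_je_j,\qquad
\gamma_j=\begin{cases}G(s)/2,&j\in U,\\ \gamma,&j\notin U.\end{cases}
$$
By eq. (1) and $\Phi(s)\le R/8$, we have $\gamma\le G(s)/2$, and so $\|g_j\|\le G(s)$.

Let $\psi_j$ be the ramp with level $s$, slope $g_j$ and anchor $y=-(R/8)e$. Let $f=\max_j\psi_j$, and define
$$
x^*=y-\frac R2e-\Phi(s)\sum_{j\in U}e_j.
$$
Then $\|x^*\|\le R$. Since $\gamma\Phi(s)\le s/2$, we have $\langle g_j,y-x^*\rangle\ge s+\Phi(s)\|g_j\|$ for all $j$. By Lemma 1, all ramps vanish at $x^*$, and $f(0)=3s/2\le\Delta$. Hence $f\in\mathcal F(R,\Delta)$.

The set $T(s)$ is an initial segment of the indices. For $k\in T(s)$, consider the points $x_k=-\sum_{j<k}h_{kj}g_j$. They are distinct because the rows of $(h_{kj})$ are distinct. With $h_{kj}=0$ for $j\ge k$, we have
$$
\langle g_j,x_k-y\rangle=\gamma(R/8-\gamma H_k)-h_{kj}\gamma_j^2.
$$
This quantity is largest at $j=k$, where it is non-negative. By Lemma 1, we get $f(x_k)=\psi_k(x_k)\ge s$ and $g_k\in\partial f(x_k)$. We select $\nabla f(x_k)=g_k$, so these points are the iterates of the method. This proves the last claim.

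At all other points, we select a subgradient of an active ramp. Every selected gradient then has non-negative coordinates. Since the coefficients are also non-negative, for every $k\le K$ we obtain
$$
BR\ge\|x_k\|\ge\max\Big\{\gamma\sum_{j\in T(s)}h_{kj},\ \frac{G(s)}2\Big(\sum_{j\in U}h_{kj}^2\Big)^{1/2}\Big\}.
$$
This gives the first inequality in eq. (7). It also gives $\sum_{j\in U}h_{kj}\le2BR\sqrt n/G(s)$ for every admissible $U$.

Finally, we split $W$ into at most $|W|/n+1$ such sets and use $R/(2\Phi(s))\le\sqrt n\le R/\Phi(s)$. This gives the second inequality in eq. (7). ∎

### A.6 Proof of Theorem 2

If two rows of $(h_{kj})$ coincide, then so do the corresponding iterates on every instance. We can then delete the later row and add its column to the earlier one, or stop at the earlier row if the later one is the output. This only reduces $K$, so we may assume that the rows are distinct.

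Let $N=R^2/\Phi^2(\epsilon)$. Fact 2 with $r=\Phi(2\epsilon)$ and $d=\lfloor R^2/r^2\rfloor$ gives $K\ge N/8$.

Fix $s\in(\epsilon,\bar s]$. By Lemma 4, we have $K\notin T(s)$. Let $k$ be the first index outside $T(s)$, and let $W(s)=T(s)\setminus T(16Bs)$. Then
$$
\frac{R^2}{32s}<H_k=\sum_{j\in T(16Bs)}h_{kj}+\sum_{j\in W(s)}h_{kj}
\overset{(a)}{\le}\frac{R^2}{64s}+\frac{4B|W(s)|}{\omega(s)}+\frac{2BR^2}{G(s)\Phi(s)},
$$
where (a) uses eq. (7) at the levels $16Bs$ and $s$. Rearranging gives
$$
|W(s)|\ge\frac{R^2\omega(s)}{256Bs}-\frac{R^2}{2\Phi^2(s)}.
$$

For each index $j$, the set $\{s:j\in W(s)\}$ has measure at most $\ln(16B)$ with respect to $ds/s$. Let $J'=R^2\int_\epsilon^{\bar s}\omega(s)s^{-2}ds$. Integrating, we get
$$
(K+1)\ln(16B)\ge\frac{J'}{256B}-\frac12\int_\epsilon^{\bar s}\frac{R^2\,ds}{s\Phi^2(s)}
\overset{(a)}{\ge}\frac{J'}{256B}-\frac12\sqrt{\frac{J'N}2},
$$
where (a) uses the Cauchy–Schwarz inequality and $\int_\epsilon^{\bar s}R^2ds/(G\Phi^3)\le N/2$.

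If $J'\ge2^{15}B^2N$, the right-hand side is at least $J'/(512B)$. Otherwise, $K\ge N/8\ge J'/(2^{18}B^2)$. In both cases, $K=\Omega(J'/B^2)$.

It remains to show that $J\le4J'$. If $\bar s=\Delta/2$, then $J\le2J'$, because $\omega(s)/s$ is non-increasing and $\Delta/4\ge\epsilon$. If $\Phi(\bar s)=R/8$, then the monotonicity of $\kappa(s)$ and the inequality $\Phi(\epsilon)\le R/16$ give
$$
J-J'\le\kappa^2(\bar s)\ln8=3\kappa^2(\bar s)\ln2\le3J'.\qquad∎
$$

### A.7 Proof of Lemma 5

Let $g=\nabla f(x)$. If $g=0$, then $s=0$ and the claim is obvious. Otherwise, let $y=x^*+\Phi(t)g/\|g\|$. Then
$$
t\overset{(a)}{\ge}f(y)-f^*\overset{(b)}{\ge}s+\Phi(t)\|g\|-\langle g,x-x^*\rangle\overset{(c)}{\ge}s+\frac{\|g\|^2}{\omega(t)}-\langle g,x-x^*\rangle,
$$
where (a) uses Fact 1, (b) uses convexity, and (c) uses $\|g\|\le G(t)$. Averaging this inequality with $\langle g,x-x^*\rangle\ge s$ proves the lemma. ∎

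### A.8 Proof of Theorem 3

The numbers $a_k$ are non-decreasing, so the algorithm stops. For $k\le K$, we have $\epsilon<F_k\le3\Delta$. Define
$$
\delta_k=f(x_k)-f^*-\epsilon/2,\qquad V_k=A_k\delta_{k-1}+\tfrac12\|z_k-x^*\|^2.
$$
We prove by induction that $V_k\le\frac32R^2$ for all $k\le K+1$. For $k=0$, this follows from $A_0=R^2/\Delta$. Suppose that it holds up to some $k\le K$.

First, we bound the gap at $x_k$. Since $\delta_{j-1}\ge-\epsilon/2$ and $A_j\epsilon<3R^2$, we have $\|z_j-x^*\|^2\le6R^2$ for all $j\le k$. The points $x_{k-1}$ and $x_k$ are convex combinations of these $z_j$, so they satisfy the same bound. In particular, $\|x_k\|\le4R$ and $\|z_k-x_{k-1}\|\le5R$. Hence
$$
\|x_k-x_{k-1}\|\le\frac{5Ra_k}{A_k}=\frac{5a_kF_k}{3R}
\overset{(a)}{\le}\frac{F_k\Phi(2F_k)}{6RG(2F_k)}
\overset{(b)}{\le}\frac{F_k}{G(2F_k)}
\overset{(c)}{\le}\Phi(2F_k)-\Phi(F_k),
$$
where (a) uses $\bar\omega\ge\omega$, (b) uses $\Phi(2F_k)\le6\Phi(\Delta)\le6R$, and (c) uses the monotonicity of $G$. The induction hypothesis also gives
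$$
f(x_{k-1})-f^*\le\epsilon/2+F_k/2\le F_k.
$$
By Fact 1, we conclude that $f(x_k)-f^*\le2F_k$.

Next, we apply Lemma 5 with $t=\max\{f(x_k)-f^*,\epsilon/2\}$. Since $t\in[\epsilon/2,2F_k]$, we have $a_k\le1/\omega(t)$. With $g_k=\nabla f(x_k)$, this gives
$$
\langle g_k,x_k-x^*\rangle\ge\frac{\delta_k}2+\frac{a_k}2\|g_k\|^2.\tag{11}
$$
Consequently,
$$
\begin{aligned}
\tfrac12\|z_{k+1}-x^*\|^2
&\overset{(a)}{=}\tfrac12\|z_k-x^*\|^2-A_k\langle g_k,x_k-x_{k-1}\rangle-a_k\langle g_k,x_k-x^*\rangle+\tfrac{a_k^2}2\|g_k\|^2\\
&\overset{(b)}{\le}\tfrac12\|z_k-x^*\|^2-A_k(\delta_k-\delta_{k-1})-\tfrac{a_k}2\delta_k,
\end{aligned}
$$
where (a) uses $a_k(z_k-x_k)=A_k(x_k-x_{k-1})$, and (b) uses convexity and eq. (11). This is the inequality $V_{k+1}\le V_k$, which completes the induction.

Since $A_{K+1}\ge3R^2/\epsilon$, we get $\delta_K\le\epsilon/2$, that is, $f(x_K)-f^*\le\epsilon$. The coefficients $h_{kj}$ are non-negative by lines 5 and 6 of Algorithm 1. Hence Assumption 2 holds with $B=4$.

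It remains to bound $K$. Let $s_i=2^i\epsilon$, where $i\ge0$ and $s_i<3\Delta$. While $F_k\in(s_i,2s_i]$, the number $A_k$ lies in an interval of length $3R^2/(2s_i)$ and grows by at least $1/(20\,\bar\omega(4s_i))$ per iteration. The number of such iterations is therefore at most
$$
1+\frac{30R^2\bar\omega(4s_i)}{s_i}\overset{(a)}{\le}\frac{39R^2\bar\omega(4s_i)}{s_i}\overset{(b)}{\le}\frac{156R^2}{s_i}\sum_{j\le i}\omega(s_j).
$$
Here (a) uses $R^2\omega(s_i)/s_i\ge R^2/\Phi^2(s_i)\ge1/9$. Step (b) uses the fact that, by eq. (1), $\omega$ changes by a factor of at most $\lambda$ when its argument changes by a factor $\lambda$. Summing over $i$ gives
$$
K+1\le312R^2\sum_{j:\,s_j<3\Delta}\frac{\omega(s_j)}{s_j}.
$$
Each term with $2s_j\le\Delta$, including $j=0$, is at most $4\int_{s_j}^{2s_j}\omega(s)s^{-2}ds$. At most three terms remain, and each is at most the term with $j=0$, because $\omega(s)/s$ is non-increasing. Hence $K=\mathcal O(J)$. ∎

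### A.9 Proof of Corollary 2

Since $\kappa(s)$ is non-increasing, eq. (4) gives $J\le\kappa^2\ln(\Phi(\Delta)/\Phi(\epsilon))$. Moreover, $\Phi(\Delta)\le R$, and $\Phi(\epsilon)\ge R/\kappa$ by eq. (1). Hence $J\le\kappa^2\ln\kappa$.

If $G(s)/s^\nu$ is non-increasing, then $G(t)\ge(t/s)^\nu G(s)$ for $t\le s$. Integrating gives $\Phi(s)\le s/((1-\nu)G(s))$, that is, $\kappa(s)\le R/((1-\nu)\Phi(s))$. Therefore,
$$
J\le\frac{R^2}{(1-\nu)^2}\int_\epsilon^\Delta\frac{d\Phi(s)}{\Phi^3(s)}\le\frac{R^2}{2(1-\nu)^2\Phi^2(\epsilon)}.
$$
Both claims now follow from Theorem 3. ∎
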